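# Double robustness for intermittent treatment can cost a factor exponential in the number of refills

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients who refill a prescription late may make up for it by refilling promptly afterwards. Wang, Liu and Yang (2024) estimate the effect of intermittent treatment with equations that are linear in the counterfactual failure time. These equations are unbiased if either the refill hazard or a conditional mean is modeled correctly. We determine how far the estimator can be improved, for a scalar effect, uncensored data and fully specified working models. We work near laws in which health follows a finite Markov chain with positive rates and a nonconstant failure hazard.

Suppose double robustness is required uniformly over small perturbations that are Hölder-$s$ in $d$ baseline covariates, with $s<d/4$. Then no estimator has smaller asymptotic variance than the best linear one. If a supply lasts time $w$ and the refill hazard lies in $[a/w,b/w]$, the worst case of this variance is $\exp\{\Theta(1/w)\}$, which is exponential in the expected number of refills. An explicit estimator that relies only on the refill model has bounded variance. With bounded gaps, the linear equations can have mean zero at every value of an identified parameter, and then no uniformly doubly robust root-$n$ estimator exists. We also characterize the chains for which modeling finitely many further moments removes the exponential cost.

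## 1 Introduction

Structural failure time models describe a time-varying treatment as changing the speed at which a patient uses up a baseline lifetime (Robins, 1992). They allow for time-dependent confounding, and g-estimation in these models is regarded as well suited to settings in which positivity nearly fails (Vansteelandt and Joffe, 2014). Yang, Pieper and Cools (2020) constructed doubly robust estimators in continuous time when discontinuation is permanent. Wang, Liu and Yang (2024), henceforth WLY, extended them to repeated refills.

Both papers restrict attention to estimating functions that are linear in the counterfactual failure time, and both optimize within that class. They leave open how much the restriction loses, and whether another estimator could recover the loss while keeping the same protection against misspecification.

Some work has studied the cost of robustness in other models. Robins and Ritov (1997) argued that guarantees should hold uniformly over rough nuisance functions. Robins et al. (2009) and Balakrishnan, Kennedy and Wasserman (2023) derived lower bounds on convergence rates. The closest work to ours is Young and Shah (2024). In semiparametric regression, they characterize the influence functions whose nuisance components can be estimated uniformly from chosen conditional moments, and they minimize variance over that class. Escanciano and Terschuur (2026) find the variance cost of second-order orthogonal moment equations.

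However, those results do not cover a conditional mean that is modeled along a whole survival trajectory. Without time-varying covariates, the mean residual life determines the survival distribution. A mean model might therefore be expected to protect nonlinear estimating functions as well.

In this work, we show that a prognostic time-varying covariate removes this protection. We consider a scalar effect without censoring, near finite-state Markov health processes, with fully specified working models. Robustness is required uniformly over rough functions of the baseline covariates. There are three results.

1. The best linear estimator is optimal among all uniformly doubly robust estimators (Theorem 1).
2. For refill hazards within a fixed ratio of the inverse supply length, its worst-case variance is exponential in the number of refills. With bounded gaps, the variance bound can be infinite (Theorem 2).
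3. In the first case, an estimator that trusts the refill model has bounded variance. In the second, it has finite variance (Theorem 3).

The examples rest on catch-up behavior, which cannot occur when discontinuation is permanent.

The proofs borrow several ideas. The random bumps follow Robins et al. (2009), and the passage from tests to variance is a spread inequality (Klaassen, 1989). Lemma C.1 is motivated by the characterization of replicable claims in incomplete markets (Jacka, 1992). The refill rule combines Efron's (1971) biased coin, the error feedback of sigma–delta quantization (Daubechies and DeVore, 2003; Güntürk, 2003), and backstepping (Krstić et al., 1995).

## 2 Notation, model, and assumptions

### 2.1 Revisit of the model for intermittent treatment

We observe $n$ independent subjects. Each has baseline covariates $X\in[0,1]^d$, a failure time $\tau$, and a health state $L_t\in\{1,\dots,J\}$ for $t<\tau$. We put $L_t=0$ for $t\ge\tau$.

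Supplies are dispensed at times $0=V_0<V_1<\cdots$. The treatment indicator $A_t$ is one on the intervals $[V_k,V_k+w)$ and zero in the gaps between them. Let $N_t$ count refills, which occur only when $Y_t=1(A_{t-}=0,\ t\le\tau)$ equals one. Let $\mathcal F_t$ be the observed history. All filtrations are completed and right-continuous. Define

$$U_t(\psi)=\int_t^\tau e^{\psi A_v}\,dv,\qquad U(\psi)=U_0(\psi),\qquad D_t=\int_t^\tau A_v\,dv .$$

The model consists of the pairs $(P,\psi)$ that satisfy the following restriction, which is equations (2)–(3) of WLY in calendar time.

**Assumption 1 (No Unmeasured Confounding).** *Under $P$, the process $N$ has an $\mathcal F$-intensity $\lambda^P_tY_t$, and this is also its intensity for $\mathcal G^\psi_t=\mathcal F_t\vee\sigma\{U(\psi)\}$.*

For a working hazard $\lambda$, put $\Lambda_t=\int_0^t\lambda_vY_v\,dv$ and $M=N-\Lambda$. Integrals against $M$ are pathwise, and run over $(0,\tau]$ unless limits are shown. The estimating functions of WLY are

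$$\int c_t\,\bigl[U(\psi)-\mathbb E\{U(\psi)\mid\mathcal F_{t-}\}\bigr]\,dM_t, \tag{1}$$

with $c$ predictable.

**Remark 1 (The Final Gap).** WLY write (1) as a sum over completed gaps. We include a final gap that ends in failure, because the martingale property requires it. We also do not condition on having at least one refill. Their conditional independence assumption for different gaps is not needed in calendar time.

### 2.2 The reference laws

Let $Z$ be a Markov chain on $\{0,\dots,J\}$ with a fixed initial law on $\{1,\dots,J\}$. It is absorbed in $0$ at time $\zeta$.

**Assumption 2 (Markov Health Process).** *The transition rates $q_{jk}$ are positive for all $j\ge1$ and $k\ne j$.*

Write $\alpha_j=q_{j0}$ for the failure hazard, $Q$ for the generator restricted to $\{1,\dots,J\}$, and $\mathbb E_j$ for expectation from state $j$.

A *refill rule* is a nonnegative predictable function $\lambda$ of the history of $(L,A)$ whose integral over a gap does not jump to infinity. The reference law $P_\psi$ is generated as follows.

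- Draw $Z$, a uniform $X$, and unit exponentials $\xi_1,\xi_2,\dots$, all independently.
- Obtain $L$ by running $Z$ at speed $e^{\psi A_t}$.
- End the $k$th gap when the integral of $\lambda$ over it reaches $\xi_k$.

Then $U(\psi)=\zeta$, so $(P_\psi,\psi)$ satisfies Assumption 1. We work near $\psi=0$, and $\mathbb E$ denotes expectation under $P_0$. Any other value $\psi^*$ reduces to this one on the clock $\int_0^te^{\psi^*A_v}dv$, with $w$ replaced by $we^{\psi^*}$.

Fix $r\ge1$. Put $p_i(x)=x^i/i!$ and $m_i(j)=\mathbb E_j\,p_i(\zeta)$. On the living states, $m_i=(-Q)^{-i}\mathbf 1$. We say that the *refill model is correct* at $(P,\psi)$ if $\lambda^P=\lambda$. We say that the *outcome model is correct* if, for every $t$,

$$\mathbb E_P\bigl[p_i\{U_t(\psi)\}\mid\mathcal F_t\bigr]=m_i(L_t)\quad\text{on }\{t<\tau\},\qquad i=1,\dots,r. \tag{2}$$

Both models are correct at $(P_\psi,\psi)$. The mean model of WLY corresponds to $r=1$. Taking $r=2$ also requires a correct conditional variance.

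**Assumption 3 (Prognostic Health States).** *The vectors $m_0,\dots,m_r\in\mathbb R^J$ are linearly independent.*

For $r=1$, Assumption 3 says only that the $\alpha_j$ are not all equal. In general it is equivalent to independence of $\mathbf 1,Q\mathbf 1,\dots,Q^r\mathbf 1$. By the Vandermonde determinant, it holds if $J>r$, the $\alpha_j$ are distinct, and the other rates are small.

Fix $0\le s<d/4$. Let $\mathcal P_n$ contain the pairs $(P,\psi)$ such that:

- Assumption 1 holds, and at least one working model is correct;
- $|\psi|\le1/\log n$;
- as a function of $X$, $dP/dP_\psi-1$ has Hölder-$s$ norm at most $1/\log n$, uniformly in the other variables.

We call $\widehat\psi$ *uniformly doubly robust* if $\sqrt n(\widehat\psi-\psi_n)$ has the same weak limit along every sequence $(P_n,\psi_n)\in\mathcal P_n$. Its asymptotic variance is the variance of that limit.

**Remark 2 (Specified Working Models).** Estimators may use $Q$ and $\lambda$, and the incorrect model is only slightly incorrect. The lower bounds therefore also apply to larger working models with unknown coefficients. The upper bounds treat the working values as given.

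## 3 Estimation

In this section, we find the smallest variance compatible with uniform double robustness. For a bounded predictable weight $c$ and a function $\eta_\psi$, both possibly vector-valued, let

$$G(\psi)=\int c_t^\top\bigl[\eta_\psi\{U_t(\psi)\}-\mathbb E_{L_{t-}}\eta_\psi(\zeta)\bigr]\,dM_t. \tag{3}$$

The associated estimator solves $\mathbb P_nG(\psi)=0$ in a small fixed neighborhood of zero, where $\mathbb P_n$ is the sample average.

Write $p=(p_1,\dots,p_r)^\top$ and $m=(m_1,\dots,m_r)^\top$. Let $\Sigma_t$ be the covariance matrix of $p(\zeta)$ from state $L_{t-}$. It is positive definite because $\zeta$ has a density. Define a finite measure on the predictable $\sigma$-field by $\int c\,d\nu=\mathbb E\int c_t\lambda_tY_t\,dt$.

Supplementary material A shows that there is a bounded predictable vector $\Delta=(\Delta_1,\dots,\Delta_r)^\top$ with

$$\mathbb E\int c_t\,p_{i-1}(\tau-t)\,D_t\,dM_t=\int c\,\Delta_i\,d\nu \tag{4}$$

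for all bounded predictable $c$. Thus $\Delta_1$ is the change in expected future time on treatment when a refill occurs. Put

$$I_r=\int\Delta^\top\Sigma^{-1}\Delta\,d\nu .$$

**Theorem 1.** *Under Assumptions 2 and 3, the following hold for every refill rule.*

*(a) For every sequence of estimators and every $x>0$,*

$$\liminf_{n\to\infty}\ \sup_{(P,\psi)\in\mathcal P_n}P\bigl(\sqrt n\,|\widehat\psi-\psi|\ge x\bigr)\ \ge\ \Phi\bigl(-x\sqrt{I_r}\bigr),$$

*where $\Phi$ is the standard normal distribution function.*

*(b) Every uniformly doubly robust estimator has asymptotic variance at least $1/I_r$. If $I_r=0$, no such estimator exists.*

*(c) If $I_r>0$, the estimator from (3) with $\eta_\psi=p$ and $c=\Sigma^{-1}\Delta$ is uniformly doubly robust with limit $N(0,1/I_r)$.*

The proof is in Supplementary material D. For $r=1$, the weight in (c) is the optimal weight of WLY for a continuous cumulative hazard, and the two estimators have the same influence function. Their optimality within the linear class thus extends to all uniformly doubly robust estimators. Part (a) requires no regularity, and the estimator in (c) matches its probability bound within a factor of two at every $x$.

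The reason is that a rise in the immediate risk of failure can be offset by a change in the health transitions, leaving the conditional mean unchanged. A rough function of $X$ can link such changes to refill behavior without being detected. Only linear estimating functions are immune to all of these perturbations.

## 4 Refill patterns

We now ask how small $I_r$ can be. Fix $0<a<b$, and let $\mathcal R_w$ be the set of refill rules with $a/w\le\lambda\le b/w$. For these rules the expected number of refills has order $1/w$. Throughout, $n\to\infty$ with $w$ fixed.

**Theorem 2.** *Under Assumption 2, there are positive constants $K_1,K_2,K_3,w_0$, depending only on the chain and on $r,a,b$, such that the following hold for $w\le w_0$.*

*(a) If $\lambda\in\mathcal R_w$ depends only on the current health state, then $I_r\le K_1w$.*

*(b) The worst case over $\mathcal R_w$ satisfies*

$$e^{-K_2/w}\ \le\ \inf_{\lambda\in\mathcal R_w}I_r\ \le\ e^{-K_3/w}.$$

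*(c) There is a rule with $I_r=0$ in which, given the past, each gap is drawn uniformly from either $[0,w/2]$ or $[2w,3w]$. Under the resulting $P_0$, every function (1) with bounded $c$ has mean zero at every $\psi\in\mathbb R$.*

The proof is in Supplementary material E. The rules in (b) and (c) keep a running balance of time on treatment, and they favor a short gap when the patient is behind. A late refill is then repaid in expectation, almost exactly in (b) and exactly in (c). Part (a) shows that $1/I_r$ grows at least linearly in the number of refills even without catch-up.

A late refill still changes the risk of failing during the delay. We can use this information by taking, in (3),

$$c=1,\qquad \eta_\psi(x)=(1-e^{-\psi}x/w)_+^2. \tag{5}$$

Call the resulting estimator $\widetilde\psi$.

**Theorem 3.** *Under Assumption 2, consider any refill rule with $\mathbb EN_\tau>0$.*

*(a) The law $P_0$ satisfies Assumption 1 only with $\psi=0$. Along every sequence in $\mathcal P_n$ for which the refill model is correct, $\sqrt n(\widetilde\psi-\psi_n)$ converges to $N(0,V)$ with $V<\infty$. For every $\lambda\in\mathcal R_w$,*

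$$V\le\frac{9e^{4b}}{a^2P_0(\tau>2w)^2}.$$

*(b) If Assumption 3 fails, then $\widetilde\psi$ is uniformly doubly robust.*

The proof is in Supplementary material F. Together, the theorems give a dichotomy for every chain satisfying Assumption 2. The table shows the worst case over $\mathcal R_w$ of the best asymptotic variance, as $w\to0$.

| Requirement | Assumption 3 holds | Assumption 3 fails |
|---|---|---|
| Valid under the refill model | $O(1)$ | $O(1)$ |
| Uniformly doubly robust | $\exp\{\Theta(1/w)\}$ | $O(1)$ |

Theorems 2(c) and 3(a) also show that $\psi$ can be identified while the whole class (1) fails to identify it. The identification argument in Supplementary material F of WLY therefore needs an additional condition, such as $I_1>0$ in the present setting.

## 5 Discussion

In the setting studied here, the variance of the linear estimator can be reduced by a factor exponential in the number of refills. It cannot be reduced at all if its double robustness is to hold uniformly. Adding finitely many moment models leaves an exponential worst case as long as Assumption 3 holds.

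Our catch-up rule is tuned to the failure hazards, so it describes a worst case rather than typical adherence. We have not determined the constant in the exponent or treated $s\ge d/4$. Exact bounds with censoring, effect modifiers or non-Markov reference laws also remain open.

---

# Supplementary material

The letter $K$ denotes a finite constant that may change from line to line.

## A Preliminaries and a lemma

The time $\zeta$ and the number of jumps of $Z$ have exponential moments. Under $P_0$, we have $N_\tau\le\tau/w$ and $\Lambda_\tau\le\sum_{k\le\tau/w}\xi_k$, with the $\xi_k$ independent of $\tau$. Hence every $L_q$ norm of $N_\tau+\Lambda_\tau$, $q<\infty$, is at most $K_q/w$, whatever the rule.

Let $n_A$ count the transitions of $L$ made on treatment, including failure. Let $q_A=-\int A_tQ_{L_tL_t}\,dt$. Then

$$\frac{dP_\psi}{dP_0}=\exp\{\psi n_A-(e^\psi-1)q_A\}=1+\psi S+O(\psi^2)\quad\text{in }L_2(P_0), \tag{A.1}$$

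where $S=n_A-q_A$.

To obtain $\Delta$, note that $0\le p_{i-1}(\tau-t)D_t\le i\,p_i(\tau-t)$. Bound $|dM|$ by $dN+d\Lambda$ and use the Markov property. The left side of (4) is then at most $2i\max_jm_i(j)\int|c|\,d\nu$ in absolute value. Duality of $L_1(\nu)$ and $L_\infty(\nu)$ gives $\Delta_i$, with

$$|\Delta_i|\le2i\max_jm_i(j). \tag{A.2}$$

**Lemma A.1.** *Let $G$ be as in (3), with $\eta_\psi=p$ or with $\eta_\psi$ from (5). Suppose $\mathbb E\dot G(0)\ne0$, where the dot denotes the derivative in $\psi$. Let $(P_n,\psi_n)\in\mathcal P_n$. For each $n$, suppose that either the refill model is correct or*

$$\mathbb E_{P_n}[\eta_{\psi_n}\{U_t(\psi_n)\}\mid\mathcal F_t]=\mathbb E_{L_t}\eta_{\psi_n}(\zeta)\quad\text{on }\{t<\tau\},\text{ for all }t.$$

*Then the estimator satisfies $\sqrt n(\widehat\psi-\psi_n)\Rightarrow N\bigl(0,\ \mathbb EG(0)^2/\{\mathbb E\dot G(0)\}^2\bigr)$.*

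*Proof.* The integrand $H_t$ of $G(\psi_n)$ is $\mathcal G^{\psi_n}$-predictable. By Assumption 1,

$$\mathbb E_{P_n}G(\psi_n)=\mathbb E_{P_n}\int H_t(\lambda^{P_n}_t-\lambda_t)Y_t\,dt .$$

This vanishes in either case.

The function $G$ is continuously differentiable. On $|\psi|\le1$, both $G$ and $\dot G$ are bounded by $K(1+\tau)^K(N_\tau+\Lambda_\tau)$, which has all moments under $P_0$. Also $dP_n/dP_0\to1$ in $L_2(P_0)$. Lyapunov's theorem therefore gives $\sqrt n\,\mathbb P_nG(\psi_n)\Rightarrow N(0,\mathbb EG(0)^2)$. The same bounds give $\mathbb P_n\dot G(\psi)\to\mathbb E\dot G(\psi)$ in probability, uniformly on $|\psi|\le1$.

With probability tending to one, $\mathbb P_nG$ is thus strictly monotone on a fixed neighborhood of zero and has one root there. That root tends to zero in probability. The mean value theorem completes the proof. ∎

## B Perturbations that preserve one working model

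In Sections B and C we omit $X$, which is independent of the other variables under every $P_\psi$. Let $N^k$ count the entries of $L$ into state $k$.

### B.1 Preserving the refill model

From state $j$, the time $\zeta$ has density $f_j(x)=(e^{Qx}\alpha)_j$. The ratios $f_k/f_j$ are continuous and bounded. On $[0,1]$ this follows from positivity. For $x\ge1$ it follows from $f(x)=e^Qf(x-1)$, since all entries of $e^Q$ are positive.

For $k\ge1$, the $\mathcal G^\psi$-intensity of $N^k$ under $P_\psi$ is

$$\gamma^k_t(\psi)=1(t\le\tau,\ j\ne k)\,e^{\psi A_{t-}}q_{jk}\,\frac{f_k\{U_t(\psi)\}}{f_j\{U_t(\psi)\}},\qquad j=L_{t-}.$$

To check this, integrate $c_t\varphi\{U(\psi)\}$ against $dN^k_t$ and against $\gamma^k_t\,dt$, with $c$ predictable. The expectations agree because the remaining baseline time has density $f_k$ just after an entry into $k$, and density $f_j$ while in state $j$.

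Let $\mathcal T$ be the linear span of the values at $\psi=0$ of

$$\varphi\{L_0,U(\psi)\}-\mathbb E\varphi(L_0,\tau)\qquad\text{and}\qquad\varphi\{U(\psi)\}\int c_t\{dN^k_t-\gamma^k_t(\psi)\,dt\},\quad k\ge1.$$

Here $\varphi$ is bounded and continuous. The process $c$ is bounded and $\mathcal F$-predictable, and it vanishes after a fixed time and after a fixed number of health transitions. Each $g\in\mathcal T$ thus extends to a family $g_\psi$ that is uniformly bounded for $|\psi|\le1$ and tends to $g$ pointwise as $\psi\to0$.

**Lemma B.1.** *For $g\in\mathcal T$, $|\psi|\le1$ and small $|\epsilon|$, the law $(1+\epsilon g_\psi)P_\psi$ satisfies Assumption 1 with parameter $\psi$, and its refill model is correct.*

*Proof.* The $\mathcal G^\psi$-density process is a bounded martingale of finite variation with no jumps at refills. Its product with $M$ is therefore a martingale. So $M$ remains a $\mathcal G^\psi$-martingale under the new law. ∎

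### B.2 Preserving the outcome model

Extend $m_i$ to state $0$ by $m_0(0)=1$ and $m_i(0)=0$ for $i\ge1$. Choose $\beta\in\mathbb R^{J+1}$ orthogonal to $m_0,\dots,m_r$, and choose times $0\le t_1<t_2$. Let $\chi_v$ indicate that $t_1<v\le t_2$ and that $L=1$ throughout $[t_1,v)$. Define

$$B_t=\int_0^t\chi_v\Bigl\{\beta_1\,dv+\sum_{k\ne1}\frac{\beta_k}{q_{1k}}\,dN^k_v\Bigr\},\qquad B=B_\infty,$$

where the sum includes $k=0$. At most one jump contributes, so $B$ is bounded.

For a function $h$, put $\bar h_k(v)=\mathbb E_kh(v+\zeta)$, so that $\bar h_0=h$. Whenever $h(\tau)$ is conditionally integrable, the Markov property gives

$$\mathbb E\{(B-B_t)h(\tau)\mid\mathcal F_t\}=\int_t^\infty\mathbb E(\chi_v\mid\mathcal F_t)\sum_{k=0}^J\beta_k\bar h_k(v)\,dv. \tag{B.1}$$

If $h$ is a polynomial of degree at most $r$, then $\bar h_k(v)=\sum_ih^{(i)}(v)m_i(k)$. In that case (B.1) is zero.

Next, let $C_t=\int_0^tc_v\,dM_v$ and $C=C_\infty$. We require $c$ to be bounded and $\mathcal F$-predictable, and the process $C_t$ to be bounded. Let $\mathcal B$ be the linear span of all products $BC$.

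**Lemma B.2.** *For small $|\epsilon|$, $(1+\epsilon B)(1+\epsilon C)P_0$ is a probability law that satisfies Assumption 1 with $\psi=0$, and its outcome model is correct.*

*Proof.* By construction, $M$ is a $P_0$-martingale for $\mathcal K_t=\mathcal F_t\vee\sigma(Z)$. Both $B$ and $\tau$ are $\mathcal K_0$-measurable. For a polynomial $h$ of degree at most $r$, condition first on $\mathcal K_t$ and then use (B.1):

$$\mathbb E\{(1+\epsilon B)(1+\epsilon C)h(\tau)\mid\mathcal F_t\}=(1+\epsilon B_t)(1+\epsilon C_t)\,\mathbb E\{h(\tau)\mid\mathcal F_t\}.$$

Taking $h=1$ shows that the density integrates to one. Bayes' formula then gives (2).

The $\mathcal K$-density process is $(1+\epsilon B)(1+\epsilon C_t)$. By Girsanov's theorem, the new $\mathcal K$-intensity of $N$ is

$$\lambda_tY_t\{1+\epsilon c_t/(1+\epsilon C_{t-})\}.$$

This process is $\mathcal F$-predictable, and $\mathcal F_t\subset\mathcal G^0_t\subset\mathcal K_t$. Hence Assumption 1 holds. ∎

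## C The orthogonal complement of the perturbations

**Lemma C.1.** *Under Assumptions 2 and 3, let $\phi\in L_2(P_0)$ have mean zero and be orthogonal to $\mathcal T+\mathcal B$. Then*

$$\phi=\int\bigl[c^0_t+c_t^\top\{p(\tau-t)-m(L_{t-})\}\bigr]\,dM_t \tag{C.1}$$

*for some predictable $c^0$ and $c$ in $L_2(\nu)$.*

*Proof.* **Step 1.** We use the representation theorem for counting processes (Brémaud, 1981, Chapter III). It applies to a filtration generated by an initial $\sigma$-field and finitely many counting processes with intensities and no common jumps. Every square-integrable variable is then its initial conditional mean plus mutually orthogonal integrals of predictable processes against the compensated counting processes.

The filtration $\mathcal G^0$ is generated by $(L_0,\tau)$ and $(N,N^1,\dots,N^J)$. By a monotone class argument, $\mathcal T$ is dense in the sum of the centered initial terms and the $N^k$-integrals. Orthogonality to $\mathcal T$ therefore gives

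$$\phi=\int h_t(\tau)\,dM_t,\qquad \mathbb E\int h_t(\tau)^2\lambda_tY_t\,dt<\infty.$$

Here $h_t(u)$ is jointly measurable for the $\mathcal F$-predictable $\sigma$-field and the Borel $\sigma$-field in $u$.

**Step 2.** The isometry in the filtration $\mathcal K$ gives

$$0=\mathbb E(\phi BC)=\mathbb E\int c_t\,B\,h_t(\tau)\,\lambda_tY_t\,dt.$$

By stopping $C_t$ at increasing levels, this extends to every bounded predictable $c$. Take $c$ supported on $t<t_1$, where $B_t=0$. It follows that the right side of (B.1), with $h=h_t$, vanishes $\nu$-almost everywhere on $t<t_1$. This holds simultaneously for all rational $t_1<t_2$ and all $\beta$ in a basis.

Fix a time $t$ and a history outside the exceptional null set, with $h=h_t$ conditionally square-integrable. For $t<t_1<v\le t_2$,

$$\mathbb E(\chi_v\mid\mathcal F_t)=(e^{Q(t_1-t)})_{L_t1}\,e^{Q_{11}(v-t_1)},$$

and the first factor is positive. So $e^{Q_{11}v}\sum_k\beta_k\bar h_k(v)$ integrates to zero over every rational interval to the right of $t$, and it vanishes almost everywhere there. For almost every $v>t$, we may therefore write

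$$\bar h_k(v)=\sum_{i=0}^rz_i(v)\,m_i(k),\qquad k=0,\dots,J. \tag{C.2}$$

The coordinate $k=0$ gives $z_0=h$ almost everywhere.

**Step 3.** On the living states, $\bar h(v)=\int_v^\infty e^{Q(u-v)}\alpha\,h(u)\,du$. The integral converges absolutely, because every living state can be reached between $t$ and $v$. Thus $\bar h$ is locally absolutely continuous, and $\bar h'=-Q\bar h-\alpha h$ almost everywhere.

By Assumption 3, the $z_i$ are fixed linear functions of $(\bar h_1,\dots,\bar h_J)$. They too have locally absolutely continuous versions. Substitute (C.2), and use $-Qm_0=\alpha$ and $-Qm_i=m_{i-1}$ for $i\ge1$. This gives

$$\sum_{i=0}^rz_i'\,m_i=\sum_{i=1}^rz_i\,m_{i-1}.$$

Linear independence yields $z_r'=0$ and $z_i'=z_{i+1}$ for $i<r$. Hence $h$ agrees almost everywhere on $(t,\infty)$ with a polynomial of degree at most $r$.

The coefficients in (C.1) are the conditional least-squares coefficients of $h_t(\tau)$, so they are predictable. They are square-integrable because $\Sigma_t$ takes finitely many positive definite values. ∎

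**Lemma C.2.** *Under Assumptions 2 and 3, for every $\delta>0$ there are $g\in\mathcal T$ and $g^*\in\mathcal B$ with $\|S+g-g^*\|_2\le\sqrt{I_r}+\delta$.*

*Proof.* Put

$$S_r=-\int\Delta_t^\top\Sigma_t^{-1}\{p(\tau-t)-m(L_{t-})\}\,dM_t,$$

so that $\mathbb ES_r^2=I_r$. Take $\phi$ as in (C.1) with bounded coefficients. Replacing $\tau-t$ by $U_t(\psi)$ gives a variable with mean zero under $P_\psi$. Differentiate this identity at zero, using (A.1) and (4):

$$\mathbb E(S\phi)=-\int c^\top\Delta\,d\nu=\mathbb E(S_r\phi).$$

By density, the same holds for all $\phi$ in (C.1). Lemma C.1 now shows that $S-S_r$ lies in the closure of $\mathcal T+\mathcal B$. ∎

## D Proof of Theorem 1

For the estimator in (c), the isometry and (4) give $\mathbb EG(0)^2=\mathbb E\dot G(0)=I_r$. Lemma A.1 proves (c).

For (a) and (b), fix $u>0$ and $\delta>0$, and take $g,g^*$ from Lemma C.2. After absorbing constants, write $g^*=R^{-1}\sum_{l=1}^RB^{(l)}C^{(l)}$.

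**Step 1. An alternative with a correct refill model.** Let $\psi_n=u/\sqrt n$ and $P_{1n}=(1+\psi_ng_{\psi_n})P_{\psi_n}$. By Lemma B.1, $(P_{1n},\psi_n)\in\mathcal P_n$ for large $n$. By (A.1),

$$dP_{1n}/dP_0=1+un^{-1/2}(S+g)+o(n^{-1/2})\quad\text{in }L_2(P_0). \tag{D.1}$$

**Step 2. Null laws with a correct outcome model.** Choose a smooth function $\kappa$, compactly supported in $(0,1)^d$, with $\|\kappa^2-1\|_2\|g^*\|_2\le\delta$. Partition $[0,1]^d$ into $\ell_n\asymp n\log n$ equal cubes. Let $\kappa_n$ be a rescaled copy of $\kappa$ on each cube.

Independently for each cube, draw a uniform sign and an independent uniform index $l\in\{1,\dots,R\}$. Call the whole draw $\omega$. On each cube, use its sign and index to define

$$\epsilon(x)=\pm\sqrt u\,n^{-1/4}\kappa_n(x),\qquad \rho_\omega=\{1+\epsilon(X)B^{(l)}\}\{1+\epsilon(X)C^{(l)}\}.$$

The Hölder norm of $\rho_\omega-1$ is $O(n^{-1/4}\ell_n^{s/d})=o(1/\log n)$. Lemma B.2, applied conditionally on $X$, shows that $(\rho_\omega P_0,0)\in\mathcal P_n$ for all $\omega$ once $n$ is large. The average of $\rho_\omega$ over $\omega$ is

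$$\bar\rho=1+un^{-1/2}\kappa_n(X)^2g^*. \tag{D.2}$$

Let $\Pi_n$ be the average of the product laws $(\rho_\omega P_0)^n$. For independent draws $\omega$ and $\omega'$, put

$$\Gamma_j=\mathbb E\bigl[1(X\in\text{cube }j)(\rho_\omega-\bar\rho)(\rho_{\omega'}-\bar\rho)/\bar\rho\bigr].$$

The $\Gamma_j$ are independent, have mean zero, and satisfy $|\Gamma_j|\le K/(\ell_n\sqrt n)$. Hoeffding's lemma gives

$$1+\chi^2\{\Pi_n,(\bar\rho P_0)^n\}=\mathbb E_{\omega,\omega'}\Bigl(1+\sum_j\Gamma_j\Bigr)^n\le\mathbb E_{\omega,\omega'}e^{n\sum_j\Gamma_j}\le e^{K^2n/(2\ell_n)}\to1.$$

So the total variation distance between $\Pi_n$ and $(\bar\rho P_0)^n$ tends to zero.

**Step 3. Testing.** Under $P_0$, the joint law of $\kappa_n(X)$ and the trajectory does not depend on $n$. The usual likelihood expansion therefore applies to (D.1) and (D.2) (van der Vaart, 1998, Lemma 25.14). Under $(\bar\rho P_0)^n$, the log likelihood ratio of $P_{1n}^n$ converges to $N(-u^2v^2/2,\,u^2v^2)$, where

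$$v=\|S+g-\kappa(X)^2g^*\|_2\le\sqrt{I_r}+2\delta.$$

By the Neyman–Pearson lemma, any events $E_n$ with $\Pi_n(E_n)\to\pi_0$ satisfy

$$\limsup_nP_{1n}^n(E_n)\le\Phi\{\Phi^{-1}(\pi_0)+uv\}. \tag{D.3}$$

The same holds along subsequences. In particular, the two error probabilities of any test have a sum whose lower limit is at least $2\Phi(-uv/2)$. Take $u=2x$ and $E_n=\{\sqrt n\,\widehat\psi\ge x\}$, and let $\delta\to0$. This proves (a).

For (b), let $F$ be the common limiting distribution function. At its continuity points, convergence is uniform over $\mathcal P_n$, so it also holds under $\Pi_n$. Apply (D.3) to $\{\sqrt n\,\widehat\psi>y\}$ and let $\delta\to0$. For continuity points $y$ and $y-u$, we obtain

$$1-F(y-u)\le\Phi\bigl[\Phi^{-1}\{1-F(y)\}+u\sqrt{I_r}\bigr].$$

Since $F$ is a proper distribution function, this forces $0<F<1$. It also shows that $\Phi^{-1}\circ F$ is Lipschitz with constant $\sqrt{I_r}$, which is impossible if $I_r=0$. Otherwise this map sends $F$ to the standard normal law, so $1\le I_r\operatorname{Var}(F)$. ∎

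## E Proof of Theorem 2

In this section, constants do not depend on $w$ or on the refill rule.

### E.1 Rules that depend on the current state

By the Markov property, $\Delta_i$ in state $j$ is the difference between two expectations of $p_{i-1}(\tau)D_0$. The first starts in state $j$ with a new supply. The second starts in state $j$ in a gap.

In the second case, the time to the first event is exponential with mean at most $w/a$, and it is independent of the type of event. With probability $1-O(w)$ the event is a refill. The process then restarts as in the first case, with $D_0$ unchanged and $\tau$ increased by the waiting time. After any other event, the conditional expectation is bounded.

Thus $|\Delta_i|\le Kw$. Since $\nu$ has total mass $\mathbb EN_\tau\le K/w$, we obtain (a).

### E.2 The lower bound in (b)

Write $D=D_0$. Each refill follows a complete supply, so $D\ge wN_\tau$. Also $\mathbb E(\tau-D)\le(w/a)\mathbb EN_\tau$. Hence $\mathbb ED\ge a\,\mathbb E\tau/(1+a)$.

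Let $W_t=1(N_t=0)e^{\Lambda_t}$, so that $dW_t=-W_{t-}dM_t$. For fixed $T$, we have $\mathbb E(W_T\mid\tau)=1$ and $\mathbb EW_T^2\le e^{bT/w}$. On $\{N_T=0\}$ we have $D\le w+(\tau-T)_+$. We may therefore choose $T$ so that, for all small $w$,

$$\mathbb E\{D(1-W_T)\}\ge\frac{a\,\mathbb E\tau}{2(1+a)}.$$

Apply (4) with $c_t=W_{t-}1(t\le T)$. Because $D-D_t$ is predictable, the left side equals $\int c\,\Delta_1\,d\nu$. Moreover $\int c^2d\nu=\operatorname{Var}(W_T)\le e^{bT/w}$. The Cauchy–Schwarz inequality gives

$$I_r\ge I_1\ge K^{-1}e^{-bT/w}.$$

### E.3 A running balance

Fix a target coverage $\pi\in(0,1)$, and write $\alpha(t)=\alpha_{L_t}$. Define continuous adapted processes on $[0,\tau]$, all starting at zero, by

$$x'=A-\pi,\qquad y_0'=\alpha(t)(y_0-x),\qquad y_l'=\alpha(t)y_l-y_{l-1}\quad(1\le l<r).$$

Write $\|f\|_{[0,t]}=\sup_{v\le t}|f(v)|$.

**Lemma E.1.** *There is a linear combination $\sigma$ of $x,y_0,\dots,y_{r-1}$, with coefficients depending only on $r$ and the failure hazards, such that on every trajectory*

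$$\max_l\|y_l\|_{[0,t]}\le K\|\sigma\|_{[0,t]},\qquad|\sigma'(t)-(A_t-\pi)|\le K\|\sigma\|_{[0,t]}\quad\text{a.e.}$$

*Proof.* Write $(z_1,\dots,z_{r+1})=(y_{r-1},\dots,y_0,x)$. For $i\le r$, we have $z_i'=\alpha(t)z_i-b_i(t)z_{i+1}$. Here $b_i(t)$ is bounded and is at least $b_*=\min(1,\alpha_1,\dots,\alpha_J)$.

We construct $\sigma_i$, equal to $z_i$ plus a combination of $z_1,\dots,z_{i-1}$, with $\max_{l\le i}\|z_l\|\le K\|\sigma_i\|$. All norms are over $[0,t]$. Start with $\sigma_1=z_1$.

Given $\sigma_i$ with $i\le r$, we have $\sigma_i'=-b_iz_{i+1}+\varrho$, where $|\varrho|\le K'\|\sigma_i\|$. Set $\sigma_{i+1}=z_{i+1}-k\sigma_i$ for a constant $k>0$. Then

$$\sigma_i'=-kb_i\sigma_i-b_i\sigma_{i+1}+\varrho .$$

Variation of constants gives $\|\sigma_i\|\le k^{-1}(\|\sigma_{i+1}\|+K'\|\sigma_i\|/b_*)$. For $k\ge2K'/b_*$, it follows that $\|\sigma_i\|\le2\|\sigma_{i+1}\|/k$ and $\|z_{i+1}\|\le3\|\sigma_{i+1}\|$. This completes the induction.

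Take $\sigma=\sigma_{r+1}$. Its coefficient on $x$ is one, which gives the second bound. ∎

For $0<\epsilon\le1$, let $\theta=\tau\wedge\inf\{t:|\sigma(t)|=\epsilon\}$.

**Lemma E.2.** *For every refill rule, $I_r\le Kw^{-1}P_0(\theta<\tau)^{1/2}$.*

*Proof.* Fix $0\le i<r$ and take $c=\operatorname{sign}(\Delta_{i+1})$. Put

$$C^l_t=\int_0^tc_v\,p_l(t-v)\,dM_v.$$

Then $dC^0=c\,dM$, and $dC^l=C^{l-1}dt$ for $l\ge1$.

We have $D_t=x(\tau)-x(t)+\pi(\tau-t)$. The last two terms are $\mathcal G^0$-predictable and contribute zero to (4). Therefore

$$\int|\Delta_{i+1}|\,d\nu=\mathbb E\{x(\tau)C^i_\tau\}.$$

Let $H_t=\sum_{l=0}^iy_l(t)C^{i-l}_t$. In the product rule, the terms $y_lC^{i-l-1}$ cancel in pairs. What remains is

$$dH_t=\alpha(t)\{H_t-x(t)C^i_t\}\,dt+y_i(t)c_t\,dM_t.$$

Define $\Psi_t=H_t$ for $t<\tau$, and $\Psi_t=x(\tau)C^i_\tau$ for $t\ge\tau$. On $[0,\tau]$,

$$d\Psi_t=y_i(t)c_t\,dM_t+\{x(t)C^i_{t-}-H_{t-}\}\{dN^0_t-\alpha(t)\,dt\}.$$

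So $\Psi$ is an $\mathcal F$-local martingale starting at zero.

By Lemma E.1 and $|x(\tau)|\le\tau$, both $\sup_{t\le\theta}|\Psi_t|$ and $|\Psi_\tau|$ are at most $K(1+\tau)^r(N_\tau+\Lambda_\tau)$. This bound has $L_2$ norm at most $K/w$. Hence $\mathbb E\Psi_\theta=0$, and

$$\int|\Delta_{i+1}|\,d\nu=\mathbb E\{(\Psi_\tau-\Psi_\theta)1(\theta<\tau)\}\le Kw^{-1}P_0(\theta<\tau)^{1/2}.$$

Finally, (A.2) gives $I_r\le K\sum_i\int|\Delta_i|\,d\nu$. ∎

### E.4 The upper bound in (b)

Choose $\pi$ and $\delta>0$ with

$$\frac a{1+a}<\pi-\delta<\pi+\delta<\frac b{1+b}.$$

By Lemma E.1, we can fix $\epsilon$ so that $|\sigma'-(A-\pi)|\le\delta$ before $\theta$. In particular, $|\sigma'|\le1$ there.

The rule inspects $\sigma$ at the start of each gap. It uses hazard $b/w$ throughout the gap if $\sigma\le0$, and hazard $a/w$ otherwise. The scheduled length $T_k$ of gap $k$ is accordingly $w\xi_k/b$ or $w\xi_k/a$.

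Call a gap together with the following supply a *cycle*. Count the initial supply as cycle zero. Consider a cycle $k\ge1$ that is completed by time $\theta$.

- If it starts with $\sigma>0$, then $\sigma$ increases by at most $(1-\pi+\delta)w-(\pi-\delta)T_k=w\,\xi_k^+$, where $\xi_k^+=1-\pi+\delta-(\pi-\delta)\xi_k/a$.
- If it starts with $\sigma\le0$, then $\sigma$ decreases by at most $(\pi+\delta)T_k-(1-\pi-\delta)w=w\,\xi_k^-$, where $\xi_k^-=(\pi+\delta)\xi_k/b-(1-\pi-\delta)$.

Both $\xi_k^+$ and $\xi_k^-$ have negative means and finite exponential moments near zero. So $\mathbb Ee^{\mu\xi_k^\pm}\le1$ for some $\mu>0$.

Consider the event that $\tau\le1/w$ and that, for all $1\le k\le l\le w^{-2}$ and both signs,

$$w(1+\xi_k/a)\le\epsilon/3,\qquad w\sum_{i=k}^l\xi_i^\pm<\epsilon/3.$$

By Markov's inequality and a union bound, its complement has probability at most

$$P_0(\tau>1/w)+w^{-2}e^{a-a\epsilon/(3w)}+2w^{-4}e^{-\mu\epsilon/(3w)}\le e^{-1/(Kw)}$$

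for small $w$. On this event at most $w^{-2}$ gaps begin, and every cycle lasts at most $\epsilon/3$.

Suppose the event holds and $\sigma(\theta)=\epsilon$. Among the cycles that start by time $\theta$, take the last one that starts with $\sigma\le0$. Such a cycle exists because $\sigma(0)=0$. It adds at most $\epsilon/3$ to $\sigma$. Any later completed cycles start with $\sigma>0$, and together they add less than $\epsilon/3$. A final incomplete cycle adds at most $\epsilon/3$. Thus $\sigma(\theta)<\epsilon$, a contradiction.

The same argument, from the last cycle that starts with $\sigma\ge0$, excludes $\sigma(\theta)=-\epsilon$. So $P_0(\theta<\tau)\le e^{-1/(Kw)}$, and Lemma E.2 completes (b).

### E.5 Bounded gaps

Take $\pi=1/2$ and $\delta=1/6$, and choose $\epsilon$ as above. Draw $T_k$ uniformly from $[0,w/2]$ if $\sigma\le0$ at the start of the gap, and from $[2w,3w]$ otherwise.

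A completed cycle that starts with $\sigma>0$ increases $\sigma$ by at most $2w/3-T_k/3\le0$. One that starts with $\sigma\le0$ decreases it by at most $2T_k/3-w/3\le0$. Every cycle lasts at most $4w$. For $w\le\epsilon/12$, the preceding argument gives $\theta=\tau$ almost surely. Hence $I_r=0$, and $\Delta_1=0$ $\nu$-almost everywhere.

Finally, $U(\psi)=\tau+(e^\psi-1)D_0$. The time $\tau$, the centering term in (1), and $D_0-D_t$ are all $\mathcal G^0$-predictable. The mean of (1) is therefore $(e^\psi-1)\int c\,\Delta_1\,d\nu=0$. ∎

## F Proof of Theorem 3

**Part (a).** Write $D_t^{\rm off}=\tau-t-D_t$. For the function in (5),

$$\eta_\psi\{U_t(\psi)\}=\eta_0(D_t+e^{-\psi}D_t^{\rm off}).$$

At a refill time $t$, this equals $\eta_0(\tau-t)$. Indeed, either $\tau-t\le w$ and $D_t^{\rm off}=0$, or $D_t\ge w$ and both values are zero.

The integrals of $\eta_0(\tau-t)$ and of the centering term against $M$ have mean zero. Hence

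$$\mathbb EG(\psi)=\mathbb E\int\bigl\{\eta_0(\tau-t)-\eta_0(D_t+e^{-\psi}D_t^{\rm off})\bigr\}\lambda_tY_t\,dt.$$

For $\psi\ne0$ the integrand has one sign. The term in braces is nonzero at almost every time in a gap with $\tau-t<w$. These times have positive weight, because $\mathbb EN_\tau>0$ and $\zeta<w$ has positive probability from every state. So $\mathbb EG(\psi)\ne0$, and $(P_0,\psi)$ violates Assumption 1.

Differentiating at zero gives

$$-\mathbb E\dot G(0)=\mathbb E\int\frac2w\Bigl(1-\frac{\tau-t}w\Bigr)_+D_t^{\rm off}\,\lambda_tY_t\,dt>0. \tag{F.1}$$

At most one refill lies in $(\tau-w,\tau]$. The isometry and conditional centering therefore give

$$\mathbb EG(0)^2\le\mathbb E\int\eta_0(\tau-t)^2\,dN_t\le1.$$

Lemma A.1 now gives the normal limit with $V<\infty$.

Let $\lambda\in\mathcal R_w$, and condition on a value $\tau>2w$. The $\mathcal G^0$-intensity of $N$ is at most $b/w$. With probability at least $e^{-2b}$, there is thus no refill in $(\tau-2w,\tau]$. The subject is then in a gap throughout $(\tau-w,\tau]$, and the integral in (F.1) is at least $a\int_0^12(1-x)x\,dx=a/3$. This proves the bound on $V$.

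**Part (b).** Take a nontrivial linear relation among $m_0,\dots,m_r$, and let $i_0$ be its lowest index. Multiplying by $(-Q)^{i_0}$ gives $m_0=\sum_{i=1}^rk_im_i$ on the living states, for some constants $k_i$.

Suppose the outcome model is correct at $(P,\psi)$. Both sides of (2) have right-continuous versions, so (2) also holds at stopping times. Fix $t$, and on $\{t<\tau\}$ define

$$z_i(x)=\mathbb E_P\bigl[p_i\{U_t(\psi)-x\}\,1\{U_t(\psi)>x\}\mid\mathcal F_t\bigr],\qquad x\ge0.$$

Let $T_x$ be the stopping time at which $\int_t^{T_x}e^{\psi A_v}dv$ reaches $x$, or $\tau$ if failure comes first. By (2),

$$z_i(x)=\mathbb E_P\{m_i(L_{T_x})1(T_x<\tau)\mid\mathcal F_t\}.$$

Hence $z_0=\sum_{i=1}^rk_iz_i$, first at rational $x$ and then at all $x$ by right-continuity. For $i\ge1$ we also have $z_i'=-z_{i-1}$ and $z_i(0)=m_i(L_t)$.

This linear system has a unique solution, and the reference chain satisfies the same system. So the conditional survival function $z_0$ of $U_t(\psi)$ is that of $\zeta$ from state $L_t$. The centering in (3) is therefore correct for (5). Lemma A.1 applies along every sequence in $\mathcal P_n$. ∎
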